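\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}

\title{The Exact Stepsize Threshold and Worst-Case Rate of Cyclic SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stepsize threshold of C-SAGA, the cyclic version of SAGA, on averages of $n\ge2$ functions that are $L$-smooth and $\mu$-strongly convex. It equals $\tau_n/L$, where $\tau_n=2n/(2n-2+\csc^2\frac{\pi}{2n})\sim\pi^2/(2n)$. Every smaller stepsize gives linear convergence, and every larger one diverges on quadratics in the plane once $\kappa=L/\mu$ is large enough. For all stepsizes up to $\tau_n/(L+100\mu)$ we find the worst-case linear rate exactly. The best worst-case factor per epoch in squared distance is $1-2n\tau_n/\kappa+\cO(1/\kappa^2)$, uniformly in $n$, and $2n\tau_n\to\pi^2$. This improves the factor $1-1/(368\kappa^2)$ of Park and Ryu and the factor of about $1-1/(64\kappa)$ that follows from recent work of Zhu, Heath, and Mitra.

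\medskip\noindent\textbf{Keywords:} SAGA $\cdot$ Cyclic order $\cdot$ Stepsize threshold $\cdot$ Worst-case rate $\cdot$ Zames--Falb multipliers
\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}
\underset{x\in\reals^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\tag{P}\label{eq:P}
\end{equation}
in which $n\ge2$ and each $f_i$ is convex and $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. When the components are also $\mu$-strongly convex, we write $\kappa=L/\mu$.

SAGA \cite{saga} solves \eqref{eq:P} with one new component gradient per iteration and a table of old gradients. Its original analysis draws the component at random. Park and Ryu \cite{parkryu} studied the version that visits the components in a fixed cyclic order, named it C-SAGA, and proved that it converges linearly for stepsizes of order $1/(n\kappa L)$.

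For gradient descent the corresponding picture is complete. The stepsize threshold is $2/L$, the worst-case factor is $1-\gamma\mu$ for stepsizes $\gamma\le2/(L+\mu)$, and the best factor in squared distance is $1-4/\kappa+\cO(1/\kappa^2)$. We prove the counterparts of these three facts for C-SAGA. One consequence is that, for $n\ge3$ and large $\kappa$, an epoch ($n$ iterations) of C-SAGA has a strictly better worst-case factor than a full gradient step.

\paragraph{Main method.}
The algorithm is that of \cite{parkryu}, unchanged. With $[k]=\mathrm{mod}(k,n)+1$, a stepsize $\gamma>0$, and arbitrary points $x^0,x^{-1},\dots,x^{-n}$, it computes
\[
x^{k+1}=x^k-\gamma\Big(\nabla f_{[k]}(x^k)-\nabla f_{[k]}(x^{k-n})+\frac1n\sum_{i=1}^n\nabla f_{[k-i]}(x^{k-i})\Big),\qquad k\ge0 .
\]
We also keep the error measure of \cite{parkryu}. For a minimizer $x^\star$ of $f$, it is
\[
V^k=\|x^k-x^\star\|^2+\frac1n\sum_{j=1}^n\|x^k-x^{k-j}\|^2 .
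\]

\paragraph{Prior work.}
Park and Ryu \cite[Theorem~1]{parkryu} prove linear convergence for $\gamma\le\mu/(65\sqrt{n(n+1)}L^2)$. At half of that stepsize they obtain $V^{k+n}\le(1-1/(368\kappa^2))V^k$. The best later guarantee we know follows from Zhu, Heath, and Mitra \cite{zhu}. Their SAGA theorem is stated for random sampling, but its Lyapunov inequality uses only a bound on the age of the stored gradients. In the cyclic order it gives the factor $1-1/(64n\kappa)$ per iteration in function value, for $\gamma=1/(16nL)$. Their argument does not need the components to be convex, whereas ours does.

Several other cyclic methods have been analyzed. IAG converges linearly \cite{iag}, with complexity $\cO(n\kappa\log(1/\epsilon))$ \cite{vanli}. DIAG \cite{diag} has a guarantee better than that of gradient descent. See \cite{huang} for a proximal version of cyclic Finito and \cite{malinovsky} for cyclic SVRG.

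Our tools come from the theory of absolute stability. We use a Zames--Falb multiplier \cite{zamesfalb} whose delays are multiples of the period, a class that Altshuller introduced for periodic nonlinearities \cite{altshuller,heath}. Lessard, Recht, and Packard \cite{lrp} brought multipliers to the analysis of optimization methods, and exponentially weighted versions are developed in \cite{lrp,boczar,freeman}. Our continuation argument follows the idea of Megretski and Rantzer \cite{megretski}, and our auxiliary sequence is a virtual iterate in the spirit of \cite{mania}. The new ingredients are an explicit multiplier that reaches the true threshold for every $n$, estimates that are uniform in $n$, and the matching examples.

\section{Convergence analysis}

Define
\[
\tau_n=\frac{2n}{2n-2+\csc^2\frac{\pi}{2n}},\qquad
A(q)=\sum_{i=0}^na_iq^i=1-q^n+\frac1n\sum_{i=1}^nq^i .
\]
Since $\max\{2,4n^2/\pi^2\}\le\csc^2\frac\pi{2n}\le n^2/2$ and $2n-2\le n^2/2$, we have
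\begin{equation}\label{eq:tau}
\tau_n\le1,\qquad 2\le n\tau_n<\pi^2/2,\qquad n\tau_n\to\pi^2/2 .
\end{equation}
On $[1,\infty)$ the polynomial $A$ decreases from $1$ to $-\infty$. Hence, for $\mu\ge0$, the equation
\begin{equation}\label{eq:rho}
\rho-1+\gamma\mu A(1/\rho)=0
\end{equation}
has exactly one root $\rho\in(0,1]$. This root satisfies $\rho\ge1-\gamma\mu$ and $A(1/\rho)>0$. It equals $1$ at $\mu=0$ and decreases strictly with $\mu$.

For fixed $n$ and $0<\mu\le L$, the \emph{worst-case factor} of C-SAGA is
\[
r(\gamma)=\sup\ \limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}.
\]
The supremum runs over all dimensions, all $\mu$-strongly convex $L$-smooth $f_1,\dots,f_n$, and all starting points. The letter $C$ always denotes an absolute constant, whose value may change from line to line.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\mu\le L$, and let every $f_i$ be $\mu$-strongly convex and $L$-smooth. Put $\delta=1-\gamma L/\tau_n$.
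\begin{enumerate}
\item[(a)] \emph{Exact rate.} If $0<\gamma\le\tau_n/(L+100\mu)$, then
\[
V^k\le C\delta^{-2}\rho^{2k}V^0\quad\text{for all }k\ge0 .
\]
Moreover $r(\gamma)=\rho$, and $\dfrac{\gamma\mu}{1+2n\gamma\mu}\le1-\rho\le\gamma\mu$.
\item[(b)] \emph{Exact threshold.} If $0<\gamma<\tau_n/L$, then $r(\gamma)<1$ for every $\kappa$. If $\gamma=P\tau_n/L$ with $P>1$, then $r(\gamma)>1$ for every $\kappa>P+\pi^2P^2/(P-1)$, and the divergence occurs for quadratics on $\reals^2$.
\item[(c)] \emph{Best stepsize.} For every $\kappa\ge1$,
\[
r\Big(\frac{\tau_n}{L+100\mu}\Big)\le1-\frac{\tau_n}{\kappa+110}.
\]
If $\kappa\ge60$, then $r(\gamma)\ge1-\dfrac{\tau_n}{\kappa-14}$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

By (c) and \eqref{eq:tau}, the best factor per epoch in squared distance is
\begin{equation}\label{eq:best}
\inf_{\gamma>0}r(\gamma)^{2n}=1-\frac{2n\tau_n}{\kappa}+\cO(1/\kappa^2),
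\end{equation}
with an absolute constant in the error term. The exponent per epoch guaranteed by (c) is at least $2n\tau_n/(\kappa+110)\ge4/(\kappa+110)$. For all $n\ge2$ and $\kappa\ge1$ this exceeds the exponents obtained from \cite{parkryu} and \cite{zhu}. Its ratio to the latter tends to $64\pi^2$ as $n,\kappa\to\infty$.

The range in (a) contains the stepsize range of \cite{parkryu}. On that smaller range $\delta\ge129/130$, so the prefactor is an absolute constant. At the largest stepsize in (a), the prefactor is $\cO(\kappa^2)$. Unlike \cite{parkryu}, we do not claim that $V^k$ decreases in every single epoch.

The constant $2n\tau_n$ in \eqref{eq:best} exceeds the constant $4$ of gradient descent for all $n\ge3$. The error recursion for DIAG \cite[Lemma~1]{diag} yields the constant $8n/(n+1)$. From $\csc^2y\le1+y^{-2}$ we get $2n\tau_n>8$ for $n\ge21$. For such $n$ and large $\kappa$, C-SAGA therefore has a better worst-case factor than the one proved for DIAG, which reverses the comparison of rates made in \cite{parkryu}.

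The threshold stays the same when the components are only convex.

\begin{corollary}\label{cor:convex}
Let every $f_i$ be convex and $L$-smooth, let $x^\star$ minimize $f$, and let $0<\gamma<\tau_n/L$. Then
\[
\sup_{k\ge0}V^k+\gamma\sum_{k=0}^\infty\big(f(x^k)-f(x^\star)\big)\le C\delta^{-2}V^0 .
\]
If the average $f$ is $\bar\mu$-strongly convex, then $V^k\le K(1-1/K)^kV^0$ with $K=C/(\delta^2\gamma\bar\mu)$.
\end{corollary}

\subsection{Main proof}

Lemmas~\ref{lem:scalar} and \ref{lem:mult} construct the multiplier. Lemma~\ref{lem:split} separates the slow mode $\rho^k$ from the rest of the trajectory. Lemmas~\ref{lem:pos} and \ref{lem:apriori} prove the upper bound under a summability assumption, which Lemma~\ref{lem:cont} removes.

We need two standard facts. A convex $L$-smooth function $h$ satisfies \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2L}\|\nabla h(x')-\nabla h(x)\|^2 .
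\end{equation}
For numbers $v_k\ge0$ and $K\ge1$,
\begin{equation}\label{eq:datko}
\sum_{j\ge k}v_j\le Kv_k\ \text{ for all }k\ge0\quad\Longrightarrow\quad v_k\le K(1-1/K)^kv_0 .
\end{equation}
This is the discrete form of Datko's argument \cite{datko}: each tail sum is at most $1-1/K$ times the preceding one.

For odd $m\ge1$ and $0<\xi<\pi/2$, let $\alpha_m=4/(\pi m)^2$ and
\[
\psi_m=\frac{2\alpha_m\,\xi\cot\xi}{1-\alpha_m\xi^2},\qquad
\tilde\psi_m=2\alpha_m\Big(1-\big(\tfrac13-\alpha_m\big)\sin^2\xi\Big).
\]
All sums over $m$ run over odd positive integers. The partial fraction expansion of $\tan\xi$ gives $\sum_m\psi_m=1$. Since $\sum_m2\alpha_m=1$ and $\sum_m2\alpha_m^2=1/3$, we also have $\sum_m\tilde\psi_m=1$.

\begin{lemma}\label{lem:scalar}
For $0<\xi<\pi/2$, we have $\psi_m\le\tilde\psi_m$ for $m\ge3$, and
\begin{equation}\label{eq:scalar}
1-\frac{\tilde\psi_1}{\psi_1}\le\frac{\tan\xi-\xi}{\tan\xi+\pi^2/(\pi-2\xi)} .
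\end{equation}
\end{lemma}

\begin{proof}
For $m\ge3$ we have $\alpha_m<1/3$ and $\alpha_m\xi^2<1$, so
\[
\xi\cot\xi\le1-\tfrac{\xi^2}3\le(1-\alpha_m\xi^2)\big(1-(\tfrac13-\alpha_m)\xi^2\big)\le(1-\alpha_m\xi^2)\big(1-(\tfrac13-\alpha_m)\sin^2\xi\big).
\]
This is the first claim. For the second, put $y=2\xi/\pi\in(0,1)$, $\ell=\alpha_1-\frac13\in(0,0.072)$, and
\[
\Lambda=\frac{2\alpha_1}{\psi_1}=(1-y^2)\frac{\tan\xi}{\xi}=\frac8{\pi^2}\bigg(1+\sum_{m\ge3}\Big(1-\frac{m^2-1}{m^2-y^2}\Big)\bigg).
\]
Thus $1-\Lambda$ is a power series in $y^2$ with no constant term and nonnegative coefficients. The coefficients sum to $1-8/\pi^2<0.19$. The first term is $(1-\pi^2/12)y^2=\ell\xi^2$, and the remaining coefficients sum to $\pi^2/12-8/\pi^2<0.012$. Hence
\[
0\le1-\Lambda\le0.19y^2,\qquad 1-\Lambda\le\ell\xi^2+0.012y^4 .
\]
From $\sin\xi\ge\xi-\xi^3/6>0$ we get $\xi^2-\sin^2\xi\le\xi^3(\xi/3-\xi^3/36)\le0.416\,\xi^3$, because $\xi/3-\xi^3/36$ increases on $[0,\pi/2]$. Using also $\sin^2\xi\le\xi$, the left side of \eqref{eq:scalar} is
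\begin{align*}
1-(1+\ell\sin^2\xi)\Lambda&\le\ell(\xi^2-\sin^2\xi)+0.012y^4+0.19\,\ell y^2\sin^2\xi\\
&\le\big(0.072\cdot0.416\,(\pi/2)^3+0.012+0.19\cdot0.072\,(\pi/2)\big)y^3\le0.15y^3 .
\end{align*}
The right side of \eqref{eq:scalar} equals
\[
\frac{y(\Lambda-1+y^2)}{y\Lambda+2+2y}\ge\frac{0.81y^3}{5}>0.15y^3 .\qedhere
\]
\end{proof}

Up to the factor $-\gamma$, the transfer function from gradients to iterates in C-SAGA is
\begin{equation}\label{eq:G}
G(q)=\frac{qA(q)}{1-q}=\frac q{1-q}+D_0(q),\qquad D_0(q)=\sum_{j=1}^n\frac{j-1}n\,q^j .
\end{equation}
With $p=q/(1-q)$ we have $G=(1-q^n)(p+p^2/n)$. If $q=e^{-\ii\omega}$ with $0<\omega<2\pi$ and $c=\cot(\omega/2)$, then $p=-(1+\ii c)/2$. Therefore
\begin{equation}\label{eq:Gcircle}
G(q)=(1-q^n)\Big(p+\frac{p^2}n\Big),\qquad p+\frac{p^2}n=-\frac{2n-1+c^2+2\ii(n-1)c}{4n}.
\end{equation}
We write $c_0=\cot\frac\pi{2n}$ and $T=2n/\tau_n=2n-1+c_0^2$. Note that $T\ge4n^2/\pi^2$.

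\begin{lemma}\label{lem:mult}
There is a function $M(\zeta)=m_0-\sum_{j\in\mathbb Z\setminus\{0\}}m_j\zeta^j$ on the unit circle such that
\begin{enumerate}
\item[(i)] $m_j\ge0$ for all $j$, and $\sum_{j\ne0}m_j(20/19)^{|j|}\le m_0\le3$;
\item[(ii)] $\re M\ge\frac12$ and $|M|\le\frac{10}9\re M$;
\item[(iii)] $\re\big[M(q^{-n})\big(1/\tau_n+G(q)\big)\big]\ge0$ whenever $|q|=1$ and $q\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\cS$ be the set of positive integers congruent to $\pm1$ modulo $2n$. Write $\zeta=e^{\ii(\pi-2\xi)}$, so that $4\sin^2\xi=2+\zeta+\zeta^{-1}$. The formula for $\tilde\psi_m$ makes sense for all real $\xi$, and we define $\sigma$ and the constants $\sigma_0,\sigma_1$ by
\[
\sigma=\frac n{2(n-1)}\sum_{m\in\cS}\tilde\psi_m=\sigma_0+\sigma_1(2+\zeta+\zeta^{-1}).
\]
We have
\[
\sum_{m\in\cS}\tilde\psi_m=1-\sum_{m\notin\cS}2\alpha_m+\sin^2\xi\sum_{m\notin\cS}2\alpha_m\big(\tfrac13-\alpha_m\big),\qquad\sum_{m\notin\cS}2\alpha_m\le1-\frac8{\pi^2}.
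\]
It follows that $2/5\le\sigma_0\le\sigma_0+4\sigma_1\le1$ and $0\le\sigma_1/\sigma_0\le(\pi^2/8-1)/12<1/50$. Put $s=\sigma_0+3\sigma_1\in[2/5,1]$ and let $M=Fw$, where
\begin{align*}
F(\zeta)&=1-\zeta+\sigma(1+\zeta)=\sigma_1\zeta^{-1}+(1+s)-(1-s)\zeta+\sigma_1\zeta^2,\\
w(\zeta)&=\sum_jw_j\zeta^j=1-\frac16\sum_{j\ne0}2^{-|j|}\zeta^j .
\end{align*}

\emph{Proof of (ii).} On the circle, $w$ is real with $w\ge2/3$, and $\sigma\in[2/5,1]$. From $F=(1+\sigma)-(1-\sigma)\zeta$ we get $\re F\ge2\sigma\ge4/5$ and $|\sin\arg F|\le(1-\sigma)/(1+\sigma)\le3/7$. Hence $\re M\ge8/15$ and $\cos\arg M\ge\sqrt{40}/7>9/10$.

\emph{Proof of (i).} The coefficient of $\zeta^j$ in $M$ is
\[
(1+s)w_j-(1-s)w_{j-1}+\sigma_1(w_{j+1}+w_{j-2}).
\]
For $j=1$, no term is positive. For $j\notin\{0,1\}$, both $w_j$ and $w_{j-1}$ are negative and $|w_{j-1}|\le2|w_j|$. The first two terms then sum to at most $-(3s-1)|w_j|\le-s|w_j|/2$. The last term can be positive only for $j\in\{-1,2\}$. In those two cases it is at most $\sigma_1\le s/50$, while $s|w_j|/2\ge s/48$. Thus $m_j\ge0$ for $j\ne0$.

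The absolute values of the coefficients of $F$ sum to $2+2\sigma_1\le2.04$, and those of $w$ sum to $4/3$. So $m_0\le3$. Since $\sum_j|w_j|(20/19)^{|j|}=37/27$,
\[
\sum_{j\ne0}m_j\Big(\big(\tfrac{20}{19}\big)^{|j|}-1\Big)\le2.04\Big(\big(\tfrac{20}{19}\big)^2\cdot\tfrac{37}{27}-\tfrac43\Big)<0.38<M(1)=m_0-\sum_{j\ne0}m_j .
\]

\emph{Proof of (iii).} Let $q=e^{-\ii\omega}$, $c=\cot(\omega/2)$, and $\zeta=q^{-n}$. If $\zeta=1$, then $G(q)=0$ and (ii) applies. Otherwise, after conjugating $q$ if necessary, we have $\zeta=e^{\ii\theta}$ with $\theta=\pi-2\xi$ and $0\le\xi<\pi/2$. Put $t=\tan\xi=\cot(\theta/2)$. Then
\[
F=(1-\zeta)(1+\ii\sigma t),\qquad\re F=\tfrac12|1-\zeta|^2(1+\sigma t^2).
\]
By \eqref{eq:Gcircle},
\[
\re\big[F\,(1/\tau_n+G)\big]=\frac{|1-\zeta|^2}{4n}\,Q,\qquad Q=c_0^2-c^2+\sigma t\big(Tt+2(n-1)c\big).
\]
As $w>0$, it suffices to show $Q\ge0$. Since $n\omega\equiv\theta$ modulo $2\pi$,
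\[
c_-\le c\le c_+,\qquad\text{where}\quad c_+=\cot\frac{\pi-2\xi}{2n},\quad c_-=-\cot\frac{\pi+2\xi}{2n}.
\]
If $\xi=0$, then $Q=c_0^2-c^2\ge0$. Assume $\xi>0$, and put $S=c_++c_->0$ and $\Pi=-c_+c_-$. Then $c^2\le Sc+\Pi$.

The partial fraction expansion of the cotangent gives
\[
S=\sum_{j\in\mathbb Z}\frac{8n\xi}{\pi^2(1+2nj)^2-4\xi^2}=nt\sum_{m\in\cS}\psi_m .
\]
Consequently $2(n-1)\sigma t=(1-\chi)S$, where
\[
\chi=\frac{\sum_{m\notin\cS}(\tilde\psi_m-\psi_m)}{\sum_{m\in\cS}\psi_m}.
\]
By Lemma~\ref{lem:scalar}, the numerator lies between $0$ and $\sum_{m\ge3}(\tilde\psi_m-\psi_m)=\psi_1-\tilde\psi_1$. The denominator is at least $\psi_1$. So \eqref{eq:scalar} gives
\begin{equation}\label{eq:chi}
0\le\chi\le\frac{t-\xi}{t+\pi^2/\theta}.
\end{equation}
With $t_n=\tan(\xi/n)$, the addition formula for the cotangent gives
\[
S=\frac{2t_n(1+c_0^2)}{1-c_0^2t_n^2},\qquad\Pi=\frac{c_0^2-t_n^2}{1-c_0^2t_n^2},\qquad\Pi-c_0^2=\frac{St_n(c_0^2-1)}2 .
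\]
Since $\cos\frac\pi{2n}\ge1-\frac1n$, we have $t_n\le\xi/(n-1)$, and therefore $\Pi-c_0^2\le ST\xi/(2(n-1))$. Also $c\le c_+\le2n/\theta$, so $2(n-1)c/T\le\pi^2/\theta$. Combining these bounds with \eqref{eq:chi},
\[
Q\ge c_0^2-\Pi-\chi Sc+\frac{(1-\chi)STt}{2(n-1)}\ge\frac{ST}{2(n-1)}\Big(t-\xi-\chi\big(t+\pi^2/\theta\big)\Big)\ge0 .\qedhere
\]
\end{proof}

We turn to the iterates, and now allow $\mu=0$. Translate so that $x^\star=0$. Let $\cH$ be the class of convex $L$-smooth functions $h$ with $h(0)=0$ and $\nabla h(0)=0$. It contains
\[
h_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle-\tfrac\mu2\|x\|^2 .
\]
The vectors $\nabla f_i(0)$ sum to zero and cancel from the update, so C-SAGA becomes
\begin{equation}\label{eq:rec}
x^{k+1}=x^k-\gamma\sum_{i=0}^na_i\big(\mu x^{k-i}+u^{k-i}\big),\qquad u^k=\nabla h_{[k]}(x^k).
\end{equation}
Lemmas~\ref{lem:split}--\ref{lem:cont} concern \eqref{eq:rec} with arbitrary $h_1,\dots,h_n\in\cH$, under the standing assumptions
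\begin{equation}\label{eq:standing}
0<\gamma L<\tau_n,\qquad 0\le\varepsilon:=n\gamma\mu<\tfrac1{20}.
\end{equation}
These imply $\delta>0$ and $n\gamma(L+\mu)\le5$. The quantity $\sqrt{V^k}$ is a norm of $(x^k,\dots,x^{k-n})$, and
\begin{equation}\label{eq:V}
\frac1n\sum_{j=1}^n\|x^{k-j}\|^2\le2V^k,\qquad V^k\le3\|x^k\|^2+\frac2n\sum_{j=1}^n\|x^{k-j}\|^2 .
\end{equation}

Put $R=1/\rho$, and let $X_k=R^kx^k$ and $U_k=R^ku^k$ for $k\ge-n$. Define
\[
d_j=-\sum_{i=j}^na_iR^{i+1},\qquad D(q)=\sum_{j=1}^nd_jq^j,\qquad b=RA(R),\qquad\beta=\frac1{1+\gamma\mu D(1)},\qquad\lambda=\beta b,
\]
and, for $k\ge0$,
\begin{equation}\label{eq:Z}
Z_k=X_k+\gamma\sum_{j=1}^nd_j\big(\mu X_{k-j}+U_{k-j}\big).
\end{equation}
We identify a sequence with its formal series over nonnegative indices, for example $X(q)=\sum_{k\ge0}X_kq^k$. A square-summable sequence is then a function on the unit circle. We write $\oint$ for the mean over the circle, $\langle U,W\rangle=\re\oint U^*W$, and $\|W\|_2^2=\langle W,W\rangle$. By Parseval's identity, $\langle U,W\rangle=\sum_k\langle U_k,W_k\rangle$.

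\begin{lemma}\label{lem:split}
We have $R^n\le20/19$, $0\le d_j\le1.1$, $1-1.1\varepsilon\le b\le1+1.1\gamma\mu$, and $0.97\le\beta\le1$. Moreover,
\begin{equation}\label{eq:split}
Z_{k+1}=Z_k-\gamma bU_k,\qquad X=\beta Z-\gamma EU+J,
\end{equation}
where $E$ and $J$ are rational functions without poles in the closed unit disc. On that disc,
\[
|E-\lambda D_0|\le2.7n\varepsilon,\qquad|E|\le n .
\]
Finally, $\|Z_0\|^2\le CV^0$ and $\|J\|_2^2\le CnV^0$.
\end{lemma}

\begin{proof}
From $\rho^i\ge1-i\varepsilon/n$ we get $R^n\le20/19$, and $R^i-1\le1.1i\varepsilon/n$ for $1\le i\le n+1$. Hence
\[
d_j-\frac{j-1}n=\Big(1-\frac1n\Big)(R^{n+1}-1)-\frac1n\sum_{i=j}^{n-1}(R^{i+1}-1)\in[0,1.1\varepsilon].
\]
Since $b=R-d_1$, the bounds on $b$ follow. Let $D_1(q)=(D(1)-D(q))/(1-q)$. On the closed unit disc,
\[
|D-D_0|\le1.1n\varepsilon,\qquad|D_0|\le\frac n2,\qquad|D|\le0.56n,\qquad|D_1|\le\sum_jjd_j\le0.38n^2 .
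\]
Thus $|1+\gamma\mu D|\ge0.972$ and $1-0.56\varepsilon\le\beta\le1$. Also $|1-\lambda|\le1.66\varepsilon$ and $\lambda\le1.03$.

Write $\Gamma_k=\mu X_k+U_k$. Multiplying \eqref{eq:rec} by $R^{k+1}$ gives $X_{k+1}=RX_k-\gamma\sum_ia_iR^{i+1}\Gamma_{k-i}$. With $d_{n+1}=0$ we have $d_{i+1}-d_i=a_iR^{i+1}$ for $1\le i\le n$, so the delayed terms cancel in
\[
Z_{k+1}-Z_k=(R-1)X_k-\gamma(R-d_1)\Gamma_k .
\]
Equation \eqref{eq:rho} says $R-1=\gamma\mu b$. This proves the first identity in \eqref{eq:split}, or equivalently $(1-q)Z=Z_0-\gamma bqU$.

By \eqref{eq:Z}, $(1+\gamma\mu D)X=Z-\gamma DU-\gamma I$, where $I(q)=\sum_{k=0}^{n-1}q^k\sum_{j>k}d_j\Gamma_{k-j}$. In addition,
\[
Z-\beta(1+\gamma\mu D)Z=\beta\gamma\mu D_1\,(1-q)Z=\beta\gamma\mu D_1\,(Z_0-\gamma bqU).
\]
The second identity in \eqref{eq:split} therefore holds with
\[
E=\frac{D+\lambda\gamma\mu qD_1}{1+\gamma\mu D},\qquad J=\frac{\beta\gamma\mu D_1Z_0-\gamma I}{1+\gamma\mu D}.
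\]
We have $(1+\gamma\mu D)(E-\lambda D_0)=(D-D_0)+(1-\lambda)D_0+\lambda\gamma\mu(qD_1-DD_0)$. Hence
\[
|E-\lambda D_0|\le\frac{1.1+0.83+1.03(0.38+0.28)}{0.972}\,n\varepsilon\le2.7n\varepsilon,
\]
and $|E|\le n$ follows.

By \eqref{eq:V}, $\gamma\sum_{j=1}^n\|\Gamma_{-j}\|\le n\gamma(L+\mu)\sqrt{2V^0}\le C\sqrt{V^0}$. This bounds $Z_0$ and every coefficient of $\gamma I$ by $C\sqrt{V^0}$. The coefficients of $\gamma\mu D_1$ lie in $[0,1]$. So the numerator of $J$ has $n$ coefficients, each of norm at most $C\sqrt{V^0}$, which gives the bound on $\|J\|_2$.
\end{proof}

Let $\cM(q)=M(q^{-n})$. The next lemma is the weighted Zames--Falb inequality for a periodic nonlinearity (compare \cite{altshuller,boczar,freeman}). We include its short proof.

\begin{lemma}\label{lem:pos}
If $X$ is square-summable, then $\langle U,\cM\,(X-U/L)\rangle\ge0$.
\end{lemma}

\begin{proof}
The sequences $U$ and $Y=X-U/L$ are square-summable, since $\|U_k\|\le L\|X_k\|$. Put
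\[
y^k=x^k-u^k/L,\qquad p_k=h_{[k]}(x^k)-\|u^k\|^2/(2L),\qquad p_k^*=\langle u^k,y^k\rangle-p_k .
\]
For $l\equiv k$ modulo $n$, inequality \eqref{eq:interp} reads $p_l\ge p_k+\langle u^k,y^l-y^k\rangle$. In other words, $\langle u^k,y^l\rangle\le p_k^*+p_l$. Applying \eqref{eq:interp} to the points $x^k$ and $0$, in both orders, gives $p_k\ge0$ and $p_k^*\ge0$. Therefore, for every integer $j$,
\[
\langle U,q^{-nj}Y\rangle=\sum_{k\ge\max\{0,-nj\}}R^{2k+nj}\langle u^k,y^{k+nj}\rangle\le R^{nj}\sum_{k\ge0}R^{2k}p_k^*+R^{-nj}\sum_{l\ge0}R^{2l}p_l\le R^{n|j|}\langle U,Y\rangle .
\]
Since $\langle U,Y\rangle\ge0$ and $R^n\le20/19$, the claim follows from Lemma~\ref{lem:mult}(i).
\end{proof}

\begin{lemma}\label{lem:apriori}
Assume $\gamma(L+100\mu)\le\tau_n$. If $X$ is square-summable, then
\begin{equation}\label{eq:apriori}
\sup_{k\ge0}R^{2k}V^k+\gamma\sum_{k\ge0}\langle U_k,X_k\rangle+\frac\gamma L\sum_{k\ge0}\|U_k\|^2\le CB,\qquad B:=\delta^{-2}V^0 .
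\end{equation}
\end{lemma}

\begin{proof}
The sequence $Z$ is square-summable by \eqref{eq:Z}. By \eqref{eq:split},
\begin{equation}\label{eq:energy}
\|Z_{k+1}\|^2=\|Z_k\|^2-2\gamma b\langle U_k,Z_k\rangle+\gamma^2b^2\|U_k\|^2 .
\end{equation}
Summing over $k$ gives $\langle U,Z\rangle=\|Z_0\|^2/(2\gamma b)+\gamma b\|U\|_2^2/2$.

Let $N=(\cM-M(1))/(1-q)$. Lemma~\ref{lem:mult}(i) gives $\sum_j|j|m_j\le C$. Hence $|N|\le C|1+q+\dots+q^{n-1}|$ on the circle, and $\|N\|_2^2\le Cn$. Since $\re\frac q{1-q}=-\frac12$,
\[
\cM Z=M(1)Z+N\,(Z_0-\gamma bqU),\qquad\re(qN)=\re\frac{q\cM}{1-q}+\frac{M(1)}2 .
\]
It follows that
\[
\langle U,\cM Z\rangle=\frac{M(1)\|Z_0\|^2}{2\gamma b}+\langle U,NZ_0\rangle-\gamma b\oint\re\Big[\frac{q\cM}{1-q}\Big]\,\|U\|^2 .
\]
Insert this identity and \eqref{eq:split} into Lemma~\ref{lem:pos}. Using \eqref{eq:G}, we obtain
\begin{equation}\label{eq:key}
\oint\Phi\,\|U\|^2\le\frac{\beta M(1)\|Z_0\|^2}{2\gamma b}+\langle U,\beta NZ_0+\cM J\rangle\le\frac{CV^0}\gamma+C\sqrt{nV^0}\,\|U\|_2,
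\end{equation}
where
\[
\Phi=\re\big[\cM\,\big(1/L+\gamma\lambda G+\gamma(E-\lambda D_0)\big)\big].
\]
Lemma~\ref{lem:mult}(ii)--(iii) and Lemma~\ref{lem:split} give
\[
L\Phi\ge\Big(1-\frac{\gamma L\lambda}{\tau_n}-3\gamma Ln\varepsilon\Big)\re\cM .
\]
Here $\gamma L\lambda\le\gamma L+1.1\gamma\mu$, because $\gamma L\le1$. Also $3\gamma Ln\varepsilon\le3(n\tau_n)^2\gamma\mu/\tau_n\le73.1\gamma\mu/\tau_n$. The hypothesis says $\delta\ge100\gamma\mu/\tau_n$, so the bracket is at least $\delta/4$, and $\Phi\ge\delta/(8L)$. Young's inequality in \eqref{eq:key}, with $n\gamma L\le5$, now yields
\begin{equation}\label{eq:Ubound}
\frac\gamma L\|U\|_2^2\le CB,\qquad n\gamma^2\|U\|_2^2\le CB .
\end{equation}

Put $W=X-\beta Z=J-\gamma EU$. Then $\|W\|_2^2\le CnB$. Substitute $Z_k=(X_k-W_k)/\beta$ in the inner product in \eqref{eq:energy} and sum over $0\le k<l$. This gives, for every $l\ge0$,
\[
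\|Z_l\|^2+\frac{2\gamma b}\beta\sum_{0\le k<l}\langle U_k,X_k\rangle\le\|Z_0\|^2+C\gamma\|U\|_2\|W\|_2+C\gamma^2\|U\|_2^2\le CB .
\]
Each $\langle U_k,X_k\rangle$ is nonnegative. So we have bounded $\sup_l\|Z_l\|^2$ and the middle term of \eqref{eq:apriori}.

Next, $\frac1n\sum_{j=1}^n\|X_{k-j}\|^2\le CB$ for all $k\ge0$. To see this, use $X_l=\beta Z_l+W_l$ for $l\ge0$ and \eqref{eq:V} for $l<0$. Then \eqref{eq:Z} and $n\gamma(L+\mu)\le5$ give $\|X_k\|^2\le CB$. Finally, \eqref{eq:V} and $R^n\le20/19$ give $R^{2k}V^k\le CB$.
\end{proof}

\begin{lemma}\label{lem:cont}
Assume $\gamma(L+100\mu)\le\tau_n$. Then \eqref{eq:apriori} holds for every trajectory of \eqref{eq:rec}.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ with $n\gamma(\mu+\eta L)<1/20$. For $0\le t\le1-\eta$, let
\[
h_i^t=t\,h_i+\tfrac{\eta L}2\|\cdot\|^2\in\cH .
\]
Call $t$ \emph{good} if $X$ is square-summable for every trajectory of \eqref{eq:rec} with the functions $h_i^t$.

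For $t=0$, the recursion coincides with \eqref{eq:rec} for the parameter $\mu'=\mu+\eta L$ and the zero functions. Let $\rho'<\rho$ be the corresponding root of \eqref{eq:rho}. Lemma~\ref{lem:split}, applied with $\mu'$ and $U=0$, shows that $x^k/(\rho')^k$ is bounded. So $t=0$ is good.

Suppose $t$ is good. Strong convexity of $h_i^t$ gives $\|U_k\|\ge\eta L\|X_k\|$. By Lemma~\ref{lem:apriori} and \eqref{eq:V}, we get $\sum_{k\ge0}R^{2k}V^k\le KV^0$, where $K$ depends neither on $t$ nor on the starting points. The same bound applies to every tail of the trajectory, since a tail is a trajectory for cyclically relabelled functions. By \eqref{eq:datko}, there is a positive multiple $k_0$ of $n$, independent of $t$, such that
\[
R^{k_0}\sqrt{V^{k_0}}\le\tfrac14\sqrt{V^0}\quad\text{for all starting points.}
\]
All the gradients involved are $L$-Lipschitz, and $\|\nabla h_i^{t'}(x)-\nabla h_i^t(x)\|\le|t'-t|L\|x\|$. Start the recursions for $t$ and $t'$ at the same points. By induction over $k_0$ steps, their states at time $k_0$ differ, in the norm $\sqrt V$, by at most $K'|t'-t|\sqrt{V^0}$. Here $K'$ is independent of $t$, $t'$, and the starting points. If $|t'-t|\le1/(4K'R^{k_0})$, every trajectory for $t'$ therefore satisfies $R^{k_0}\sqrt{V^{k_0}}\le\frac12\sqrt{V^0}$. Iterating this bound shows that $t'$ is good.

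After finitely many such steps we conclude that $t=1-\eta$ is good. Thus \eqref{eq:apriori} holds for the functions $h_i^{1-\eta}$. As $\eta\to0$, each iterate converges to the corresponding iterate for the $h_i$. The constant in \eqref{eq:apriori} is absolute and all its terms are nonnegative, so the bound passes to the limit.
\end{proof}

The last lemma supplies the divergent examples. The Hessians in its first part rotate by $\pi/n$ at each step, like the planar frames that Recht and R\'e \cite{rechtre} used to study ordered matrix products.

\begin{lemma}\label{lem:lower}
Let $0<\mu\le L$ and $P=\gamma L/\tau_n$. Then $r(\gamma)>1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $(P-1)(\kappa-P)>\pi^2P^2$, with quadratics on $\reals^2$ as the example;
\item[(ii)] $P\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\varrho\ge1$ near $1$, put $z=\varrho e^{\ii\pi/n}$ and $v=-1/(\gamma G(1/z))$. At $\varrho=1$, formula \eqref{eq:Gcircle} gives
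\[
L/v=P(1+\ii\nu),\qquad\nu=2(n-1)c_0/T\in(0,\pi],
\]
where we used $c_0\le2n/\pi$ and $T\ge4n^2/\pi^2$. By hypothesis, $L/v$ lies in the open disc with diameter $[1,\kappa]$. Equivalently, $v$ lies in the open disc with diameter $[\mu,L]$. Fix $\varrho>1$ so close to $1$ that this remains true.

Identify $\reals^2$ with $\mathbb C$, let $v_0=(L+\mu)/2$, and define
\[
H_kx=v_0x+(v-v_0)e^{2\pi\ii k/n}\,\bar x .
\]
This real-linear map is symmetric and has period $n$ in $k$. Its eigenvalues are $v_0\pm|v-v_0|\in[\mu,L]$. So $f_{[k]}(x)=\frac12\langle x,H_kx\rangle$ defines admissible components with $x^\star=0$. The sequence $x^k=z^k$, $k\ge-n$, satisfies $H_kx^k=vx^k$. The definition of $v$ says $z-1+\gamma vA(1/z)=0$. Hence this sequence is a trajectory of C-SAGA, and $\|x^k\|=\varrho^k$.

(ii) Take $f_i=\frac L2\|\cdot\|^2$ on $\mathbb C$ for all $i$. Then $x^k=z^k$ is a trajectory whenever $z$ is a root of
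\[
\varphi(z)=z^n(z-1)\big(1+\gamma LG(1/z)\big),
\]
a polynomial of degree $n+1$. Suppose that all its roots $z_j$ lie in the closed unit disc. At $z=e^{2\pi\ii/n}$ we have $G(1/z)=0$, so $\varphi(z)\ne0$, and $\re\frac z{z-z_j}\ge\frac12$ for each $j$. Differentiating the product $G=(1-q^n)(p+p^2/n)$ and using \eqref{eq:Gcircle}, we get
\[
\frac{n+1}2\le\re\frac{z\varphi'(z)}{\varphi(z)}=n+\frac12-\frac{\gamma L}4\Big(2n-2+\csc^2\frac\pi n\Big).
\]
Since $\csc^2\frac\pi n\ge\frac14\csc^2\frac\pi{2n}$, this forces $\gamma L\le2n/(2n-2+\csc^2\frac\pi n)<4\tau_n$. So for $P\ge4$ some root has modulus greater than $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f_i(x)=\frac\mu2x^2$ on $\reals$, the sequence $x^k=\rho^k$ is a trajectory by \eqref{eq:rho}. Hence
\begin{equation}\label{eq:slow}
r(\gamma)\ge\rho\ge1-\gamma\mu\quad\text{for every }\gamma>0 .
\end{equation}

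(a) Since $\mu\le L$, we have $\varepsilon\le n\tau_n/101<1/20$, so \eqref{eq:standing} holds. Lemma~\ref{lem:cont} gives the bound on $V^k$. Together with \eqref{eq:slow}, it gives $r(\gamma)=\rho$. From $R-1=\gamma\mu b$ and $b\ge1-1.1\varepsilon$,
\[
\frac1{1-\rho}=1+\frac1{\gamma\mu b}\le1+\frac{1+1.2\varepsilon}{\gamma\mu}\le\frac1{\gamma\mu}+2n .
\]

(b) If $\gamma<\tau_n/L$, apply (a) with the smaller strong convexity constant $\min\{\mu,(\tau_n/\gamma-L)/100\}>0$. The divergence statement is Lemma~\ref{lem:lower}(i).

(c) For $\gamma=\tau_n/(L+100\mu)$, part (a) and $n\tau_n<5$ give
\[
\frac1{1-\rho}\le\frac{\kappa+100+2n\tau_n}{\tau_n}\le\frac{\kappa+110}{\tau_n}.
\]
Now let $\kappa\ge60$, $\gamma>0$, $P=\gamma L/\tau_n$, and $P_0=\kappa/(\kappa-14)$. If $P\le P_0$, then \eqref{eq:slow} gives $r(\gamma)\ge1-\tau_n/(\kappa-14)$. The function $(P-1)(\kappa-P)-\pi^2P^2$ is concave in $P$. Its values at $P_0$ and at $4$ are
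\[
\frac{\kappa\,\big((14-\pi^2)\kappa-210\big)}{(\kappa-14)^2}>0\qquad\text{and}\qquad3(\kappa-4)-16\pi^2>0 .
\]
So Lemma~\ref{lem:lower}(i) gives $r(\gamma)>1$ for $P_0\le P\le4$, and Lemma~\ref{lem:lower}(ii) covers $P\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Apply Lemma~\ref{lem:cont} with $\mu=0$, so that $R=1$. This bounds $\sup_kV^k$. Since $\sum_i|a_i|\le3$, it also gives
\[
\sum_{k\ge0}\|x^{k+1}-x^k\|^2\le9\gamma^2\sum_{k\ge-n}\|u^k\|^2\le CB/n .
\]
Hence $\sum_{k\ge0}\|x^{k+j}-x^k\|^2\le CnB$ for $0\le j<n$.

For $h\in\cH$, smoothness, the bound $\|\nabla h\|^2\le2Lh$, and convexity give
\[
h(x)\le2h(x')+L\|x-x'\|^2\le2\langle\nabla h(x'),x'\rangle+L\|x-x'\|^2 .
\]
We have $f(x^k)-f(x^\star)=\frac1n\sum_{j=0}^{n-1}h_{[k+j]}(x^k)$. Taking $x'=x^{k+j}$ in the $j$th term,
\[
\sum_{k\ge0}\big(f(x^k)-f(x^\star)\big)\le2\sum_{k\ge0}\langle u^k,x^k\rangle+CLnB\le CB/\gamma .
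\]
If $f$ is $\bar\mu$-strongly convex, this gives $\sum_{k\ge0}\|x^k\|^2\le CB/(\gamma\bar\mu)$. By \eqref{eq:V} and $n\gamma\bar\mu\le5$, we get $\sum_{k\ge0}V^k\le CV^0/(\delta^2\gamma\bar\mu)$. The same bound holds for every tail of the trajectory, and \eqref{eq:datko} finishes the proof.
\end{proof}

\section{Numerical values}

We report no experiments. The table evaluates the closed-form constants of Theorem~\ref{thm:main}. Its second row is the threshold for $n\gamma L$, and its third row is the coefficient of $1/\kappa$ in \eqref{eq:best}. The corresponding numbers for gradient descent are $2$ and $4$.

\begin{center}
\begin{tabular}{c|cccccccc}
$n$&2&3&5&10&21&100&1000&$\infty$\\\hline
$n\tau_n$&2&2.25&2.707&3.398&4.026&4.705&4.911&$\pi^2/2$\\
$2n\tau_n$&4&4.5&5.414&6.795&8.052&9.409&9.821&$\pi^2$
\end{tabular}
\end{center}

The value $\tau_2=1$ can be seen directly. For $f_1(x)=\frac L2x^2$ and $f_2=0$, the even iterates satisfy $x^{k+2}=(1-\frac32\gamma L)x^k+\frac12\gamma Lx^{k-2}$. A characteristic root of this recursion passes through $-1$ exactly at $\gamma L=1$.

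\section{Conclusion}

The stepsize threshold of C-SAGA is $\tau_n/L$. Up to the stepsize $\tau_n/(L+100\mu)$, no problem has a slower linear rate than $n$ identical quadratics of curvature $\mu$. These two facts determine the best worst-case factor per epoch up to $\cO(1/\kappa^2)$.

The exact value of $r(\gamma)$ remains open in a window of relative width $\cO(1/\kappa)$ around $\tau_n/L$, including at the threshold itself. Our multiplier compares only gradients that are a whole number of epochs apart, so orders that change between epochs need a different argument.

\end{document}
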